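# The Price of Privacy for Principal Components, for Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component regression (PCR) relies on covariates being approximately low-rank. Agarwal, Shah, Shen and Song proposed that the same structure reconciles PCR with differential privacy. When whole records are protected, however, the standard method needs about $k\sqrt p$ records to publish $k$ principal components in dimension $p$. Known ways around this cost require an exact subspace or a large spectral gap.

We determine the cost for every spectrum. Let the records lie in the unit ball, and let $T_j$ be the sum of the squared singular values of the data beyond the $j$-th. Up to logarithmic factors, the optimal reconstruction error of an $(\varepsilon,\delta)$-private projection of rank at most $k$ is
$$\min_{0\le m\le k,\ j\ge m}\Big\{T_m+\frac{j\sqrt m}{\varepsilon}+\Big(\frac{m^2p\,T_j}{\varepsilon^2}\Big)^{1/3}\Big\}.$$
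One polynomial-time mechanism attains this on every matrix, without knowing the spectrum. No mechanism does better on all matrices whose spectra decay at least as fast, up to an inverse-polynomial slack. In particular, geometric decay removes the polynomial dependence on $p$. On the other hand, data within $p^{-100}$ of rank $k$ can require $k^{3/2}$ records, although about $k$ suffice under a large gap. We also find the sample complexity for Gaussian records, and bound the error of PCR run on the published components with noisy and missing covariates.

## 1 Introduction

Agarwal, Shah, Shen and Song [1] analyze PCR for three kinds of covariate matrices: low-rank matrices, matrices with geometrically decaying singular values, and matrices generated by a smooth generalized factor model. As an application, they add Laplace noise to the covariates and argue that PCR remains accurate while the data remain private. Their bound grows with the sensitivity of the query. That sensitivity is constant when a single entry is protected, but it is $2p$ when a whole record is, and the bound is then uninformative.

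This leaves a basic question. *How much does approximate low rank reduce the cost of protecting whole records?* The critical step is the first step of PCR, which finds the principal components. After it, the problem is low-dimensional. In the worst case this step needs about $k\sqrt p$ records [14]. Singhal and Steinke [22] and Tsfadia [23] showed that far fewer suffice when the $k$-th singular value greatly exceeds the next one, and Tsfadia asked how the easiness of a dataset should be quantified. A gradually decaying spectrum has no such gap. We give an answer that covers all spectra.

### 1.1 Problem Statement

**Data.** A curator holds $X\in\mathbb R^{N\times p}$, whose rows satisfy $\|x_i\|\le1$. For covariates $A\in[-1,1]^{N\times p}$ as in [1], take $X=A/\sqrt p$. Let $\tau_1\ge\tau_2\ge\cdots$ be the singular values of $X$, and put
$$T_j=T_j(X)=\sum_{l>j}\tau_l^2,\qquad j\ge0.$$

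**Privacy.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-private if
$$\mathbb P(\mathcal M(X)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(X')\in E)+\delta$$
for all events $E$ and all $X,X'$ that differ in one row. No spectral condition is placed on $X$ or $X'$. Throughout, $N,p\ge2$, $1/N\le\varepsilon\le1$ and $0<\delta\le1/2$.

**Goal.** Given $1\le k\le p$, the curator publishes an orthogonal projection $\widehat P$ of rank at most $k$. Its error is
$$\operatorname{err}(X,\widehat P)=\|X(I-\widehat P)\|_F^2 .$$
Thus $\operatorname{err}/N$ is the mean squared error per entry of $A$. Without privacy the optimum is $T_k$, attained by singular value thresholding. With privacy, its role is taken by
$$\mathcal R_k(X)=\min_{0\le m\le k,\ j\ge m}\Big\{T_m+\frac{j\sqrt m}{\varepsilon}+\Big(\frac{m^2p\,T_j}{\varepsilon^2}\Big)^{1/3}\Big\}.\tag{1}$$

### 1.2 Contributions

**A mechanism that adapts to the spectrum.** Theorem 3.1 attains (1) on every matrix. It needs no gap, incoherence or distributional assumption.

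**A matching lower bound for every spectrum.** Theorem 3.2 shows that (1) cannot be improved. Its proof follows the mechanism through a sequence of scales, and shows that error forced at one scale is passed on to all smaller ones. This produces the term $j\sqrt m$.

**Random designs and PCR.** Theorem 3.3 gives matching sample complexity bounds for Gaussian records with any covariance. Corollary 4.1 shows that the published components support error-in-variables regression for any response.

### 1.3 Organization of Paper

Section 2 gives the mechanism, Section 3 the main results, and Section 4 the application to PCR. Appendix A discusses earlier work. The other appendices contain the proofs.

## 2 Private Principal Component Analysis

Write $L=\log(Np/\delta)$. Below, $C_0$ is a large absolute constant and $c_0$ is a small one.

**Algorithm.** Let $\mathcal G$ consist of the pairs $(m,t)=(2^i\wedge k,\,2^{-i'})$ with $0\le i,i'\le\lceil\log_2p\rceil$. Put $\varepsilon_0=\varepsilon/(3|\mathcal G|)$ and $\delta_0=\delta/(3|\mathcal G|)$. For each pair, set
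$$b=\lceil C_0mL\rceil,\qquad \kappa=\frac1{\log(e+t^{-2})},\qquad \eta=\frac{c_0\,\kappa\,\varepsilon_0}{\sqrt b\,\log(1/\delta_0)},$$
and do the following.

1. *Reweight.* Find the positive definite solution $\Lambda$ of
$$\Lambda=t^2I+\eta\sum_{i=1}^Nw_ix_ix_i^T,\qquad w_i=\big(1+x_i^T\Lambda^{-1}x_i\big)^{-(1-\kappa)}.\tag{2}$$
2. *Sample.* Draw $b$ independent vectors from $\mathcal N(0,\Gamma)$, where $\Gamma=\Lambda+\Lambda^2$. Let the columns of $W$ be an orthonormal basis of their span.
3. *Truncate.* Form $W^TX^TXW+\Xi$. Here $\Xi$ is symmetric, with independent $\mathcal N(0,C_0\log(1/\delta_0)/\varepsilon_0^2)$ entries on and above the diagonal. Map the top $m$ eigenvectors into $\mathbb R^p$ by $W$, and let $P_{m,t}$ project onto their span.
4. *Score.* Compute $\operatorname{err}(X,P_{m,t})$ plus Laplace noise of scale $1/\varepsilon_0$.

Return the projection with the smallest score.

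**Intuition.** Equation (2) discounts records of high leverage, which makes $\Lambda$ insensitive to any one record. A draw in Step 2 has the law of $\Lambda g+\Lambda^{1/2}g'$ for independent standard Gaussian vectors $g,g'$. The first term is a step of the power method. The second is privacy noise that lies along the data, except for an isotropic part of size $t$. Only this isotropic part pays for the ambient dimension.

**Computation.** We work with real arithmetic and exact sampling. Iterating (2) from $t^2I$ converges linearly (Lemma C.1). After $O(L^2)$ iterations, the law of the draws is within total variation $e^{-10L}$ of the exact law. This error can be absorbed into $\delta$, so we analyze the exact solution.

## 3 Main Results

**Notations.** The letters $C,c$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm and $\preceq$ for the positive semidefinite order. The $j$-th *tail* of a positive semidefinite matrix is the sum of its eigenvalues beyond the $j$ largest.

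### 3.1 Upper Bound

**Theorem 3.1.** *The mechanism of Section 2 is $(\varepsilon,\delta)$-private. For every $X$, its output satisfies*
$$\mathbb E\operatorname{err}(X,\widehat P)\le\min_{0\le m\le k,\ j\ge m}\Big\{4T_m+CL^{9/2}\Big[\frac{j\sqrt m}{\varepsilon}+\Big(\frac{m^2p\,T_j}{\varepsilon^2}\Big)^{1/3}\Big]\Big\}.$$

The proof is in Appendix C.

*Interpretation.* The mechanism publishes $m$ directions, but uses $j\ge m$ directions internally to shape its noise. Each internal direction costs about $\sqrt m/\varepsilon$ records. In return, $p$ multiplies only $T_j$, which can be far smaller than $T_m$.

### 3.2 Lower Bound

For a slack $\omega\in(0,1]$, put $\ell=\lceil\log_2(Np/\omega)\rceil$.

**Theorem 3.2.** *Let $k\le p/4$ and $\delta\le10^{-3}/(Np)$. Fix any $X_0$ with rows in the unit ball, and any $(\varepsilon,\delta)$-private mechanism that outputs a projection of rank at most $k$. There is a matrix $X$ with rows in the unit ball such that*
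$$T_j(X)\le T_j(X_0)+\omega\quad\text{for all }j,\qquad\text{and}\qquad \mathbb E\operatorname{err}(X,\widehat P)\ge c\,\ell^{-9/2}\,\mathcal R_k(X_0).$$

The proof is in Appendix D.

*Interpretation.* Take $\omega=(Np)^{-100}$, for example. The two theorems then determine the minimax error over all matrices whose tails are dominated by those of $X_0$, up to logarithmic factors and a negligible additive term. The lower bound applies even to a mechanism designed with knowledge of $X_0$.

### 3.3 Gaussian Records

Now let the rows be independent $\mathcal N(0,\Sigma)$ vectors, where $\operatorname{tr}\Sigma\le1$ and $\Sigma$ has tails $\vartheta_j$. Privacy is required for arbitrary rows in $\mathbb R^p$. For a target error $0<\mu<\operatorname{tr}\Sigma$, let $m$ be the least integer with $\vartheta_m\le\mu$, and define
$$N^*=\frac1\varepsilon\min_{j\ge m}\Big\{j\sqrt m+m\sqrt{p\,\vartheta_j/\mu}\Big\}.$$

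**Theorem 3.3.**

*(a) A polynomial-time $(\varepsilon,\delta)$-private mechanism, given $m$ and $\mu$, returns a projection of rank at most $Cm\log^2(2/\mu)$ such that*
$$\mathbb E\operatorname{tr}\big(\Sigma(I-\widehat P)\big)\le C\mu\qquad\text{whenever}\qquad N\ge CL^7\log^2(2/\mu)\,N^*.$$

*(b) Suppose $m\le p/4$, $\delta\le10^{-3}/(Np)$ and $N\le c\,\ell^{-7/2}N^*$. For every $(\varepsilon,\delta)$-private mechanism of output rank at most $p/4$, there is a covariance $\Sigma'$ with tails at most $\vartheta_j+\omega$ under which $\mathbb E\operatorname{tr}(\Sigma'(I-\widehat P))\ge\mu/12$.*

The proof is in Appendix E. Part (b) shows that the obstruction does not depend on outlying records.

### 3.4 Discussion

**Comparison with the worst case.** Taking $m=j=k$ and applying the AM–GM inequality gives $\mathcal R_k\le C(T_k+k\sqrt p/\varepsilon)$, the order of the bound in [14]. The three covariate models of [1] all allow much smaller errors.

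**Example: nearly low-rank covariates.** If $T_k\le N\xi^2$, then
$$\frac{\mathcal R_k}N\le\xi^2+\frac{k^{3/2}}{N\varepsilon}+\Big(\frac{\xi k\sqrt p}{N\varepsilon}\Big)^{2/3}.$$
Tsfadia [23] assumes unit-norm rows, $\tau_k^2\ge0.01N/k$ and $T_k\le g^2\tau_k^2$. For constant $\varepsilon$ and excess error $0.001N$, he proves that $\widetilde O(k+gk^2\sqrt p)$ records suffice and that $\widetilde\Omega(g\sqrt{kp})$ are necessary. Since $\tau_k^2\le N/k$, we may take $\xi=g/\sqrt k$. For $g$ below a small constant, Theorem 3.1 then needs
$$\widetilde O\big(k^{3/2}+g\sqrt{kp}\big)$$
records. This closes his gap, at constant accuracy, whenever $g\sqrt p\ge k$.

**Example: geometrically decaying singular values.** Suppose $\tau_l\le\sqrt N\theta^{l-1}$ with $\theta<1$, as in [1, Proposition 3.2]. For $k\ge C_\theta L$, take $m=j$ of order $L$. Theorem 3.1 gives mean squared error at most $C_\theta L^6/(N\varepsilon)$. The dimension enters only through logarithms, although consecutive singular values may differ by just a constant factor.

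**Example: generalized factor model.** Let $A_{ij}=g(\theta_i,\rho_j)$, where $g$ is $\zeta$-Hölder in a $K$-dimensional latent variable $\theta_i$. By [1, Proposition 3.3], $T_j=O(Nj^{-2s})$ with $s=\zeta/K$. Put $n=N\varepsilon$ and
$$\mu=k^{-2s}+n^{-\frac{4s}{4s+3}}+\Big(\frac p{n^{2+2s}}\Big)^{\frac{2s}{4s^2+7s+2}}.$$
For $\mu\le1$, choosing $m=\lceil\mu^{-1/(2s)}\rceil$ and $j\asymp n\mu^{1+1/(4s)}$ gives $\mathcal R_k/N=O(\mu)$. Up to logarithms, any fixed accuracy is therefore reached once $k$ is large enough and $N\varepsilon\gg p^{K/(2\zeta+2K)}$. The worst-case requirement is $N\varepsilon\gg\sqrt p$.

**A small tail does not replace a gap.** Let $X_0$ have $k$ nonzero singular values, all equal to $\sqrt{N/k}$. Then $\mathcal R_k(X_0)\asymp N\wedge(k^{3/2}/\varepsilon)$. By Theorem 3.2, matrices within any inverse-polynomial distance of rank $k$ can require $k^{3/2}/\varepsilon$ records, up to logarithms. In contrast, about $k/\varepsilon$ records suffice for well-spread data in an exact subspace, or under a large enough gap [3, 22, 23]. The hard matrices have singular values that descend gradually to the negligible tail.

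## 4 PCR with Published Components

Suppose the curator's records $A_i\in[-1,1]^p$ are drawn independently from a population. Let $\vartheta_j$ be the tails of $\mathbb E[A_iA_i^T]/p$, and put
$$\Psi=\delta+\min_{0\le m\le k,\ j\ge m}\Big\{4e\,\vartheta_m+CL^{9/2}\Big[\frac{j\sqrt m}{N\varepsilon}+\Big(\frac{m^2p\,\vartheta_j}{N^2\varepsilon^2}\Big)^{1/3}\Big]\Big\}.\tag{3}$$

An analyst has an independent sample $A'\in\mathbb R^{n\times p}$ from the same population, observed as in [1]. Each row is perturbed by mean-zero noise with covariance $\preceq\gamma^2I$. Each entry is then revealed independently with probability $\rho$. Let $Z$ be the observed matrix, with missing entries set to zero.

The responses are $Y=A'\beta^*+\epsilon$. The entries of $\epsilon$ are independent of each other and of everything else, with mean zero and variance at most $\sigma^2$.

**Corollary 4.1.** *Let $\widehat Y$ be the least squares fit of $Y$ on $Z\widehat P$. Then*
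$$\frac1n\mathbb E\|\widehat Y-A'\beta^*\|^2\le\frac{\sigma^2k}n+p\|\beta^*\|^2\Big(\frac{1+\gamma^2}{\rho p}+\Psi\Big).$$

The proof is in Appendix E.

*Interpretation.* For coefficients spread evenly over the covariates, $p\|\beta^*\|^2$ is of order $\|\beta^*\|_1^2$. The analyst needs to know neither $\rho$ nor the noise covariance. A single release serves any number of analysts and responses at no further privacy cost to the curator's records.

## 5 Conclusion

**Summary of contributions.** Formula (1) describes, up to logarithmic factors, what spectral decay is worth for private principal components. Decay can remove the polynomial dependence on the ambient dimension without any gap. The absence of a gap has its own price, a factor $\sqrt k$ in the number of records.

**Limitations.** The logarithmic factors are not optimized, and the lower bounds do not cover $\omega=0$. They concern reconstruction error over spectral classes. We do not claim optimality for a single regression specified in advance, or for the smaller class of matrices that come from a smooth factor model.

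## Appendix A. Related Works

**Private principal components.** The closest works are [22, 23], compared in Section 3.4. They avoid the ambient dimension under a multiplicative singular value gap. The stochastic analyses [12, 19] give rates in terms of an eigengap. The gap-free bounds of [14, 16] grow polynomially with $p$ however fast the spectrum decays. For mean estimation, [11] obtains dimension-free rates with known covariance and a reduced dependence on dimension with unknown covariance. To our knowledge, no earlier work gives matching bounds for private principal components under general spectral decay.

**Tools in the upper bound.** Shaping privacy noise by the empirical covariance is due to [5], and [6] stabilizes that covariance by leverage filtering. The privacy of Gaussian sampling appears in [2, 4]. Equation (2) is a regularized scatter M-estimator [20], related to Lewis weights [10] and leverage reweighting [9]. Its contraction argument follows the one for Lewis weights. Step 2 is a form of randomized range finding [15], and Step 3 is the mechanism of [14]. The additional ingredient here is Lemma C.2, which shows that $\Lambda+\Lambda^2$ is stable on every dataset.

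**Tools in the lower bound.** Lemma D.1 is a fingerprinting or score argument [7, 8], applied to rotations. Such arguments give the exponent $3/2$ for covariance estimation in spectral norm [17], and lower bounds for nearly degenerate data [21, 23]. We apply the argument along a sequence of scales, with test functions that discount a few exceptional directions.

## Appendix B. Useful Theorems Known from Literature

We use the Gaussian and Laplace mechanisms, adaptive composition and group privacy [13]. Integrating the definition of privacy shows that, for $f$ with values in $[0,B]$ and neighboring $X,X'$,
$$\mathbb Ef(\mathcal M(X))\le e^\varepsilon\,\mathbb Ef(\mathcal M(X'))+B\delta.\tag{4}$$

**Lemma B.1 (Hanson–Wright).** *If $g$ is standard Gaussian, $E$ is symmetric and $v\ge1$, then $g^TEg-\operatorname{tr}E\le Cv\|E\|_F$ with probability at least $1-e^{-v}$.*

**Lemma B.2 ([18]).** *Let $\widehat B$ be the empirical second moment of $b$ independent $\mathcal N(0,B)$ vectors, where $\|B\|\le1$. If $v\ge1$ and $b\ge C(\operatorname{tr}B+v)$, then $\|\widehat B-B\|\le1/2$ with probability at least $1-e^{-v}$.*

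## Appendix C. Proof of Theorem 3.1

### C.1 Helper Lemmas

Fix $(m,t)$. To interpolate between neighboring datasets, give the $i$-th summand in (2) a multiplicity $z_i\in[0,1]$. Write $y_i=\Lambda^{-1/2}x_i$ and $h_i=\|y_i\|^2$.

**Lemma C.1.** *Equation (2) has a unique positive definite solution, and*
$$1\le w_i(1+h_i)\le e.\tag{5}$$

*Proof.* Let $\Phi(\Lambda)$ be the right side of (2). The map $\Phi$ preserves $\preceq$. For $a\ge1$, the inequality $1+h/a\ge(1+h)/a$ gives $\Phi(a\Lambda)\preceq a^{1-\kappa}\Phi(\Lambda)$. Hence $\Phi$ is a contraction, with factor $1-\kappa$, in the Thompson metric $\|\log(\Lambda^{-1/2}\Lambda'\Lambda^{-1/2})\|$. This metric is complete on positive definite matrices.

At the fixed point, $\Lambda\succeq t^2I$, so $h_i\le t^{-2}$. Thus $w_i(1+h_i)=(1+h_i)^\kappa\in[1,e]$. ∎

**Lemma C.2 (Stability).** *The solution is smooth in $z_1$. With a dot denoting the derivative in $z_1$,*
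$$\|\Gamma^{-1/2}\dot\Gamma\,\Gamma^{-1/2}\|_F\le3e\eta/\kappa.$$

*Proof.* Put $a_i=\eta z_iw_i$, so that $\sum_ia_iy_iy_i^T\preceq I$. In the coordinate $\Delta=\Lambda^{-1/2}\dot\Lambda\Lambda^{-1/2}$, the derivative of $\Phi$ is the self-adjoint operator
$$\mathcal K\Delta=(1-\kappa)\sum_ia_i\frac{y_i^T\Delta y_i}{1+h_i}\,y_iy_i^T .$$
For every symmetric $\Delta$ we have $(y_i^T\Delta y_i)^2\le h_i\|\Delta y_i\|^2$. Therefore
$$0\le\langle\Delta,\mathcal K\Delta\rangle\le(1-\kappa)\sum_ia_i\|\Delta y_i\|^2\le(1-\kappa)\|\Delta\|_F^2 .$$
So $I-\mathcal K$ is invertible, and the implicit function theorem gives smoothness. Differentiating (2) yields
$$\Delta=\eta w_1y_1y_1^T+\mathcal K\Delta.\tag{6}$$
By (5), $\|\Delta\|_F\le\eta w_1h_1/\kappa\le e\eta/\kappa$.

Next multiply (6) on the left by $\Lambda^{1/2}$:
$$\Lambda^{1/2}\Delta=\eta w_1x_1y_1^T+(1-\kappa)\sum_i\Big(\sqrt{a_i}\,\frac{y_i^T\Delta y_i}{1+h_i}\,x_i\Big)\big(\sqrt{a_i}\,y_i\big)^T.$$
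The first term has Frobenius norm at most $\eta w_1\sqrt{h_1}\le e\eta/2$. The matrix with columns $\sqrt{a_i}y_i$ has operator norm at most one, and $\|x_i\|\le1$. So the squared Frobenius norm of the sum is at most
$$\sum_ia_i\|\Delta y_i\|^2\frac{h_i}{(1+h_i)^2}\le\frac14\|\Delta\|_F^2 .$$
Hence $\|\Lambda^{1/2}\Delta\|_F\le e\eta/\kappa$. Finally,
$$\Gamma^{-1/2}\dot\Gamma\,\Gamma^{-1/2}=(I+\Lambda)^{-1/2}(\Delta+\Lambda\Delta+\Delta\Lambda)(I+\Lambda)^{-1/2}.$$
Its Frobenius norm is at most $\|\Delta\|_F+2\|\Lambda^{1/2}\Delta\|_F$. ∎

**Lemma C.3 (Privacy).** *The $b$ draws in Step 2 are $(\varepsilon_0,\delta_0)$-private.*

*Proof.* To pass between neighboring datasets, lower one multiplicity to zero, replace that row, and raise the multiplicity to one. By Lemma C.2, the integral of $\|\Gamma^{-1/2}\dot\Gamma\Gamma^{-1/2}\|_F$ along this path is at most $\theta=6e\eta/\kappa$. For small $c_0$, $\theta\le1/4$.

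Call the endpoints $\Gamma$ and $\Gamma'$. Every matrix on the path is $\preceq e^\theta\Gamma'$. Integrating, we find that $E=\Gamma'^{-1/2}\Gamma\Gamma'^{-1/2}-I$ satisfies $\|E\|_F\le\theta e^\theta\le2\theta$.

Under $\Gamma$, the log-likelihood ratio of the draws has the law of
$$\frac12\sum_{r=1}^b\big(g_r^TEg_r-\operatorname{tr}E\big)+\frac b2\big(\operatorname{tr}E-\log\det(I+E)\big),$$
with $g_r$ independent standard Gaussians. The second term is at most $b\|E\|_F^2/2$. By Lemma B.1, the first is at most $C\sqrt b\,\|E\|_F\log(1/\delta_0)$ with probability at least $1-\delta_0$. For small $c_0$ the total is at most $\varepsilon_0$. The same holds with the endpoints exchanged. ∎

**Lemma C.4 (Accuracy of the span).** *Let $\Pi=WW^T$. With probability at least $1-e^{-L}$, for all $j\ge0$,*
$$\operatorname{err}(X,\Pi)\le2T_m+\frac{j+m+t\sqrt{mp}}\eta+\frac{T_j}{t^2}.$$

*Proof.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Lambda-t^2I$, with eigenvectors $v_a$. Since $w_i\le1$, we have $\lambda_a\le\eta\tau_a^2$.

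*Step 1: little weight is lost.* By (5), $1-w_i\le w_ih_i$. Hence
$$\sum_i(1-w_i)\le\sum_iw_ih_i=\frac1\eta\sum_a\frac{\lambda_a}{\lambda_a+t^2}\le\frac j\eta+\frac{T_j}{t^2}.\tag{7}$$

*Step 2: the effective dimension is small.* Put
$$r=1+\eta T_m/m+t\sqrt{p/m},\qquad B=\Gamma(\Gamma+r^2I)^{-1}.$$
As $t\le1$, the $a$-th eigenvalue of $\Gamma$ lies between $\lambda_a^2$ and $3t^2+\lambda_a+2\lambda_a^2$. The function $x/(x+r^2)$ is increasing and subadditive, and $2\lambda^2/(2\lambda^2+r^2)\le\lambda/r$. Therefore
$$\operatorname{tr}B\le m+\sum_{a>m}\Big(\frac{3t^2+\lambda_a}{r^2}+\frac{\lambda_a}r\Big)\le6m.$$

*Step 3: the span captures the weighted data.* Let $\widehat\Gamma$ be the empirical second moment of the draws. Apply Lemma B.2 to the draws multiplied by $(\Gamma+r^2I)^{-1/2}$. With probability at least $1-e^{-L}$, it gives $\widehat\Gamma+r^2I\succeq(\Gamma+r^2I)/2$. Since $I-\Pi$ projects onto the kernel of $\widehat\Gamma$,
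$$I-\Pi\preceq r^2(\widehat\Gamma+r^2I)^{-1}\preceq2r^2(\Gamma+r^2I)^{-1}.$$
Thus $\lambda_av_a^T(I-\Pi)v_a\le2\lambda_ar^2/(\lambda_a^2+r^2)\le r$. Use this for $a\le m$, and use the bound $\lambda_a$ for $a>m$. This gives
$$\eta\sum_iw_i\|(I-\Pi)x_i\|^2\le mr+\eta T_m .$$
Divide by $\eta$ and add (7), recalling that $\|x_i\|\le1$. ∎

### C.2 Completing the Proof

For each grid point, Step 2 is $(\varepsilon_0,\delta_0)$-private by Lemma C.3. Given the earlier outputs, Step 3 is a Gaussian mechanism with sensitivity at most $2$, and Step 4 is a Laplace mechanism with sensitivity at most $1$. Composition proves privacy.

For accuracy, the case $m=0$ is trivial, since $\operatorname{err}\le T_0$ always. Otherwise round $m$ up to the grid, and increase $j$ to the new $m$ if needed. This at most doubles both and does not increase either tail.

The optimality of the top eigenvectors in Step 3, together with $T_m(XW)\le T_m(X)$, gives
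$$\operatorname{err}(X,P_{m,t})\le\operatorname{err}(X,\Pi)+T_m+2m\|\Xi\|.$$
We have $\mathbb E\|\Xi\|\le C\sqrt{b\log(1/\delta_0)}/\varepsilon_0\le C/\eta$ and $1/\eta\le CL^{9/2}\sqrt m/\varepsilon$. The failure event of Lemma C.4 contributes at most $Ne^{-L}\le1$. Selection by noisy scores adds at most $CL^3/\varepsilon$ in expectation. So, for every $t$ in the grid,
$$\mathbb E\operatorname{err}(X,\widehat P)\le3T_m+CL^{9/2}\,\frac{j\sqrt m+tm\sqrt p}\varepsilon+\frac{T_j}{t^2}.$$

Let $t_*=(\varepsilon T_j/(m\sqrt p))^{1/3}$. If $t_*\le1$, take the smallest grid value $t\ge t_*$. It satisfies $t\le\max(2t_*,1/p)$, and the claimed bound follows. If $t_*>1$, take $t=1$, and use $T_j\le T_m$ and $m\sqrt p/\varepsilon\le(m^2pT_j/\varepsilon^2)^{1/3}$. ∎

## Appendix D. Proof of Theorem 3.2

### D.1 Integration by Parts over Rotations

Let $S$ be a positive diagonal matrix, and let $O$ be Haar distributed on the orthogonal group. Let $x_i=OSy_i$ for $i\le n$, where the $y_i$ are independent standard Gaussian vectors. Let $\widehat P$ be an $(\varepsilon,\delta)$-private projection computed from these rows, with $\delta\le\varepsilon/p$. Put $H=O^T\widehat PO$.

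Let $I,J$ be disjoint sets of coordinates on which $S$ takes constant values $s_I\ge s_J$. For $G\in\mathbb R^{J\times I}$, let $\Omega$ be the skew-symmetric matrix whose only nonzero blocks are $\Omega_{JI}=G$ and $\Omega_{IJ}=-G^T$. In this appendix, a dot denotes the derivative along $e^{z\Omega}He^{-z\Omega}$ at $z=0$. For any set $K$ disjoint from $I$ and $J$,
$$\dot H_{JI}=GH_{II}-H_{JJ}G,\qquad\dot H_{JK}=GH_{IK},\qquad\dot H_{IK}=-G^TH_{JK}.\tag{8}$$

For a smooth function $F(H)\in\mathbb R^{J\times I}$, define $\operatorname{div}F$ as the trace of the linear map $G\mapsto\dot F$. We will use two trace formulas. The map $G\mapsto AGB$ has trace $\operatorname{tr}A\,\operatorname{tr}B$, and the map $G\mapsto AG^TB$ has trace $\langle A,B\rangle$.

**Lemma D.1.** *If $\|F(H)\|_F\le B$ for all projections $H$, then*
$$|\mathbb E\operatorname{div}F|\le3n\varepsilon B\,s_I/s_J .$$

*Proof.* Take $G=e_ae_b^T$ with $a\in J$ and $b\in I$. By invariance of Haar measure, $\mathbb EF_{ab}(e^{z\Omega}He^{-z\Omega})$ equals the expectation of $F_{ab}(O^T\widehat PO)$ when the rows are generated with $Oe^{z\Omega}$ in place of $O$. At $z=0$, the derivative of the log-density of row $i$ is
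$$y_i^TS^{-1}\Omega Sy_i=\Big(\frac{s_I}{s_J}-\frac{s_J}{s_I}\Big)y_{ia}y_{ib}.$$
Differentiating and summing over $a,b$ gives
$$\mathbb E\operatorname{div}F=\Big(\frac{s_I}{s_J}-\frac{s_J}{s_I}\Big)\sum_i\mathbb EZ_i,\qquad Z_i=y_{i,J}^TF(H)\,y_{i,I}.$$

Let $H'$ be computed after replacing $x_i$ by a fresh row with the same $O$, and put $Z_i'=y_{i,J}^TF(H')y_{i,I}$. Since $H'$ is independent of $y_i$, we have $\mathbb EZ_i'=0$ and $\mathbb E|Z_i'|\le B$.

Condition on $O$ and all the rows. Both $|Z_i|$ and $|Z_i'|$ are then at most $B\|y_i\|^2/2$. Apply (4) to their positive and negative parts, and then remove the conditioning. This gives
$$|\mathbb EZ_i|\le2\varepsilon\,\mathbb E|Z_i'|+\delta B\,\mathbb E\|y_i\|^2\le3\varepsilon B.\qquad∎$$

### D.2 A Ladder of Scales

**Proposition D.2.** *Let $1\le m_*\le j_*\le p/2$ and $\ell\ge1$ be integers, let $u\in(0,1]$, and let $\delta\le\varepsilon/p$. Suppose*
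$$1\vee n\varepsilon\le\frac{\min\{j_*\sqrt{m_*},\ um_*\sqrt p\}}{1600\,\ell^{7/2}}.\tag{9}$$
*There is a positive diagonal matrix $S$ with*
$$\sum_{a>j}S_{aa}^2\le\mathbf 1\{j<m_*\}+2u^2\,\mathbf 1\{j<j_*\}+4^{1-\ell}p\qquad(j\ge0)\tag{10}$$
*for which the following holds in the setting of Section D.1. Every private projection of rank at most $p/4$ satisfies $\mathbb E\|(I-\widehat P)x\|^2\ge1/4$, where $x=OSy$ is a fresh row.*

*Proof.* Put $d=\lfloor j_*/(\ell+1)\rfloor$ and $m=m_*\wedge d$. By (9), $j_*\ge\ell+1$. Hence $d\ge j_*/(4\ell)$, $m\ge m_*/(4\ell)$ and $m+\ell d\le j_*$. Condition (9) now gives
$$n\varepsilon\le\frac1{200}\min\Big\{\frac{d\sqrt m}{\ell^2},\ um\sqrt{p/\ell}\Big\}.\tag{11}$$

Split the coordinates, in order, into a block $0$ of size $m$, blocks $1,\dots,\ell$ of size $d$, and a remainder. Let $S$ equal $s_0=m^{-1/2}$ on block $0$, equal $s_l=2^{1-l}u/\sqrt d$ on block $l\ge1$, and equal $s_\ell$ on the remainder. Then (10) holds. We write $H_{ll'}$ for the blocks of $H$, and put $U_l=H_{l0}$.

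Block $\ell$ and the remainder contain at least $p/2$ coordinates, and the law of $H$ is invariant under permutations of them. Moreover $\operatorname{tr}H\le p/4$, and the first $m$ columns of $H$ have total squared norm at most $m$. Therefore
$$\mathbb E\operatorname{tr}H_{\ell\ell}\le d/2,\qquad\mathbb E\|U_\ell\|_F^2\le2dm/p.\tag{12}$$
We carry both bounds from block $\ell$ back to block $1$.

*Step 1: the diagonal blocks.* For $1\le l<\ell$, let $I$ be block $l$ and $J$ be block $l+1$. Take $F=H_{l+1,l}$, so that $\|F\|_F\le\sqrt d$. By (8),
$$\operatorname{div}F=d\,(\operatorname{tr}H_{ll}-\operatorname{tr}H_{l+1,l+1}).$$
Apply Lemma D.1 with $s_I/s_J=2$ and sum over $l$. With (11), (12) and $m\le d$, this gives
$$\mathbb E\operatorname{tr}H_{11}\le\frac d2+\frac{6\ell n\varepsilon}{\sqrt d}\le0.53\,d.\tag{13}$$

*Step 2: the off-diagonal blocks.* Define
$$\nu^2=\frac{200\,\ell d}p,\qquad D=\sum_{l=1}^\ell U_l^TU_l,\qquad M=(D+\nu^2I)^{-1},\qquad\beta_l=\operatorname{tr}(U_lMU_l^T).$$
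Use the same pair of blocks as in Step 1, now with $F=U_{l+1}MU_l^T$. Each $U_lM^{1/2}$ has operator norm at most one and has $m$ columns, so $\|F\|_F\le\sqrt m$. By (8), $\dot D=0$. Hence
$$\dot F=GU_lMU_l^T-U_{l+1}MU_{l+1}^TG,\qquad\operatorname{div}F=d\,(\beta_l-\beta_{l+1}).$$
Lemma D.1 gives $|\mathbb E\beta_l-\mathbb E\beta_{l+1}|\le6n\varepsilon\sqrt m/d$. By (12), $\mathbb E\beta_\ell\le2dm/(p\nu^2)=m/(100\ell)$. Summing over $l$ and using (11),
$$\mathbb E\operatorname{tr}\big[D(D+\nu^2I)^{-1}\big]=\sum_l\mathbb E\beta_l\le\frac m{100}+\frac{3\ell^2n\varepsilon\sqrt m}d\le\frac m{40}.\tag{14}$$

*Step 3: the leading block.* Let $I$ be block $0$ and $J$ be block $1$. Write $U=U_1$ and
$$Q=(I+U^TU/\nu^2)^{-1},\qquad Q'=(I+UU^T/\nu^2)^{-1},\qquad\chi=m-\operatorname{tr}Q=d-\operatorname{tr}Q'.$$
Since $U^TU\preceq D$, inequality (14) gives $\mathbb E\chi\le m/40$.

Take $F=UQ$. A singular value $\sigma$ of $U$ gives the singular value $\sigma/(1+\sigma^2/\nu^2)$ of $F$. Hence $\|F\|_F\le\nu\sqrt m/2$ and $\|F\|_F^2\le\nu^2\chi$. Differentiation gives
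$$\dot F=Q'\dot UQ-\nu^{-2}F\dot U^TF,\qquad\dot U=GH_{00}-H_{11}G.$$
The matrices $Q,Q',H_{00},H_{11}$ all lie between $0$ and the identity. The trace formulas therefore give
$$\begin{aligned}\operatorname{div}F&=\operatorname{tr}Q'\,\operatorname{tr}(H_{00}Q)-\operatorname{tr}(Q'H_{11})\operatorname{tr}Q-\nu^{-2}\langle FH_{00},F\rangle+\nu^{-2}\langle F,H_{11}F\rangle\\&\ge d\operatorname{tr}H_{00}-m\operatorname{tr}H_{11}-(d+m+1)\chi .\end{aligned}$$
Apply Lemma D.1 with $s_0/s_1=\sqrt{d/m}/u$, and divide by $d$. Using (11), (13) and $d+m+1\le3d$,
$$\mathbb E\operatorname{tr}H_{00}\le0.53\,m+\frac{3m}{40}+\frac{3n\varepsilon}{2u}\sqrt{\frac{200\,\ell}p}\le\frac{3m}4 .$$
Finally,
$$\mathbb E\|(I-\widehat P)x\|^2=\mathbb E\operatorname{tr}\big(S(I-H)S\big)\ge s_0^2\,(m-\mathbb E\operatorname{tr}H_{00})\ge\tfrac14.\qquad∎$$

### D.3 Completing the Proof

Write $T_j=T_j(X_0)$ and $R=\mathcal R_k(X_0)$, so that $R\le T_0\le N$. The assumption on $\delta$ implies $\delta\le\varepsilon/p$. The definition of $\ell$ implies $4^{1-\ell}p\le\omega/N$.

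*Case 1: $T_k\ge R/3$.* Take $X=X_0$.

*Case 2: $R\varepsilon<10^4\ell^{7/2}$.* Run the mechanism on the zero matrix. Since the output has rank at most $p/4$, some coordinate vector $v$ satisfies $\mathbb E\|(I-\widehat P)v\|^2\ge3/4$.

Let $h=\lfloor1/\varepsilon\rfloor$. Let $X$ have $h$ rows equal to $\sqrt{1\wedge(T_0/h)}\,v$, and all other rows zero. Its tails are dominated by those of $X_0$. By group privacy, the output on $X$ satisfies $\mathbb E\|(I-\widehat P)v\|^2\ge3/(4e)-h\delta\ge1/4$. Its expected error is thus at least $(T_0\wedge h)/4\ge cR/\ell^{7/2}$.

*Case 3: neither of the above.* Let $m_*\in[1,k]$ be the least index with $T_{m_*}<R/3$. Put
$$u=\frac{R\varepsilon}{3m_*\sqrt p},\qquad j_*=m_*\vee\Big\lfloor\frac{R\varepsilon}{3\sqrt{m_*}}\Big\rfloor,\qquad n=\Big\lfloor\frac R{10^4\ell^{7/2}}\Big\rfloor\ge1.$$
If $u>1$, all three terms of (1) at $m=j=m_*$ would be below $R/3$, which is impossible. So $u\le1$, and $j_*\le\sqrt{m_*p}\le p/2$. Also $j_*\sqrt{m_*}\ge R\varepsilon/6$, so (9) holds. We claim that
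$$T_j\ge R/3\quad(j<m_*),\qquad T_j\ge u^2R/3\quad(j<j_*).\tag{15}$$
The first statement follows from the definition of $m_*$, and it implies the second when $j_*=m_*$. When $j_*>m_*$, the first two terms of (1) at $(m_*,j_*)$ are each at most $R/3$. The third is therefore at least $R/3$, which says $T_{j_*}\ge u^2R/3$.

Take $S$ from Proposition D.2 and put $\lambda=10\log_2(Np)$. Divide the $n$ Gaussian rows by $2\sqrt\lambda$, project them onto the unit ball, and append $N-n$ zero rows. Call the result $X$. These operations act row by row and do not use $O$, so the mechanism remains private as a function of the Gaussian rows.

Let $\mathcal E$ be the event that $y_{ia}^2\le\lambda$ for all $i,a$. Then $\mathbb P(\mathcal E^c)\le2(Np)^{-6}$. On $\mathcal E$, (10) shows that the projection onto the ball changes nothing, and that
$$T_j(X)\le\frac n4\Big(\mathbf 1\{j<m_*\}+2u^2\mathbf 1\{j<j_*\}+\frac\omega N\Big)\le T_j+\omega.$$
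The last inequality uses (15).

Let $x$ be a fresh scaled row and $\bar x$ its projection onto the ball. Proposition D.2 gives $\mathbb E\|(I-\widehat P)x\|^2\ge1/(16\lambda)$. By Cauchy–Schwarz and $\mathbb E\|x\|^4\le3/\lambda^2$,
$$\mathbb E\big[\|x\|^2\mathbf 1\{\|x\|>1\}\big]\le\sqrt6\,(Np)^{-3}/\lambda.$$
Since $Np\ge8$, it follows that $\mathbb E\|(I-\widehat P)\bar x\|^2\ge1/(32\lambda)$.

Now substitute $\bar x$ for any one of the first $n$ rows of $X$ and apply (4). This shows that each of those rows has expected squared residual at least $e^{-1}(1/(32\lambda)-\delta)\ge1/(175\lambda)$. Hence
$$\mathbb E\big[\operatorname{err}(X,\widehat P)\mathbf 1_{\mathcal E}\big]\ge\frac n{175\lambda}-n\,\mathbb P(\mathcal E^c)\ge\frac n{350\lambda}\ge\frac{cR}{\ell^{9/2}}.$$
Some realization of $X$ on $\mathcal E$ has at least this expected error. ∎

## Appendix E. Proofs of Theorem 3.3 and Corollary 4.1

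**Lemma E.1.** *Suppose the rows of $X$ are independent draws from a distribution on the unit ball whose second moment has tails at most $\vartheta_j$. For a fresh row $x$, the mechanism of Section 2 satisfies $\mathbb E\|(I-\widehat P)x\|^2\le\Psi$, with $\Psi$ as in (3).*

*Proof.* Substituting $x$ for one row and applying (4) gives
$$\mathbb E\|(I-\widehat P)x\|^2\le e\,\mathbb E\operatorname{err}(X,\widehat P)/N+\delta.$$
Projecting onto the top $j$ population eigenvectors shows that $\mathbb ET_j(X)\le N\vartheta_j$. Apply Theorem 3.1 and Jensen's inequality. ∎

### E.1 Proof of Theorem 3.3(a)

We may assume $\delta\le10^{-4}$, since reducing $\delta$ to this value changes $L$ by at most a constant factor. Start from $P=0$. For $\alpha=1,\frac12,\frac14,\dots$, as long as $\alpha\ge200\mu$, repeat the following $\lceil C\log(2/\mu)\rceil$ times.

Take a fresh batch of rows. Map each row $x$ to the projection of $(I-P)x/\sqrt{100\alpha}$ onto the unit ball. Run the mechanism of Section 2 with $k=m$, and add the range of its output to the range of $P$.

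There are $O(\log^2(2/\mu))$ calls, which gives the rank bound. Each record is used in one call, which gives privacy. The batches can have size $N'\ge CL^7N^*$.

Suppose that $\operatorname{tr}(\Sigma(I-P))\le\alpha$ before a call, and let $z=(I-P)x$. By eigenvalue interlacing, the second moment of the transformed rows has tails at most $\vartheta_j/(100\alpha)\le\vartheta_j/\mu$. Rows altered by the projection onto the ball contribute at most $\mathbb E\|z\|^4/(100\alpha)\le0.03\alpha$ to the residual. Apply Lemma E.1 with the index $j$ that defines $N^*$. The expected residual trace after the call is at most
$$0.03\alpha+100\alpha\delta+4e\mu+C\alpha L^{9/2}\Big[\frac{N^*}{N'}+\Big(\frac{N^*}{N'}\Big)^{2/3}\Big]\le\frac\alpha8 .$$
By Markov's inequality, each call brings the residual trace to at most $\alpha/2$ with conditional probability at least $3/4$. The residual trace never increases. So all stages succeed with probability at least $1-\mu$, and the final residual trace is then at most $200\mu$. It is always at most one. ∎

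### E.2 Proof of Theorem 3.3(b)

Taking $j=m$ in the definition of $N^*$ gives $N^*\varepsilon\le2m\sqrt p$. Put
$$m_*=m,\qquad u=\frac{N^*\varepsilon}{2m\sqrt p}\le1,\qquad j_*=m\vee\Big\lfloor\frac{N^*\varepsilon}{2\sqrt m}\Big\rfloor\le\frac p2 .$$
We have $\vartheta_j>\mu$ for $j<m$. If $j_*>m$, the definition of $N^*$ forces $m\sqrt{p\vartheta_{j_*}/\mu}\ge N^*\varepsilon/2$. In either case, $\vartheta_j\ge u^2\mu$ for all $j<j_*$.

Since $j_*\sqrt m\ge N^*\varepsilon/4$ and $N\varepsilon\ge1$, condition (9) holds with $n=N$ when $c\le1/6400$. Take $S$ from Proposition D.2. By (10), the covariance $\Sigma'=(\mu/3)OS^2O^T$ has tails at most $\vartheta_j+\omega$ for every $O$. The error averaged over $O$ is at least $\mu/12$, so some $O$ attains this bound. ∎

### E.3 Proof of Corollary 4.1

Write $Z/\rho=A'+V$. Given $A'$, each row of $V$ has mean zero and covariance at most
$$\Big(\gamma^2+\frac{1-\rho}\rho(1+\gamma^2)\Big)I\preceq\frac{1+\gamma^2}\rho I .$$
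The column space of $Z\widehat P$ has dimension at most $k$, is independent of $\epsilon$, and contains $\rho^{-1}Z\widehat P\beta^*$. Therefore
$$\begin{aligned}\mathbb E\|\widehat Y-A'\beta^*\|^2&\le\sigma^2k+\mathbb E\|\rho^{-1}Z\widehat P\beta^*-A'\beta^*\|^2\\&=\sigma^2k+\mathbb E\|V\widehat P\beta^*\|^2+\mathbb E\|A'(I-\widehat P)\beta^*\|^2 .\end{aligned}$$
The second term is at most $n\|\beta^*\|^2(1+\gamma^2)/\rho$. By Cauchy–Schwarz and Lemma E.1, the third is at most $np\|\beta^*\|^2\Psi$. ∎
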